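# Matching Bounds for the Lipschitzness Effect of a Loss Function on a Last Layer Trained by Adam and AdamW

Claude

*Autonomous unpublished manuscript*

## Abstract

Lashkari and Gheibi bound the generalization error of Adam and AdamW in terms of the Lipschitz constant $\gamma$ and the maximum value $L$ of the loss. We ask how far such bounds can be improved for the model used in their proofs and experiments, a last layer trained on fixed features. We prove dimension-free upper and lower bounds that need neither convexity nor bounded curvature. For long runs of Adam with $N$ examples, $M$ outputs, $T$ steps, learning rate $\eta$ and small stabilizer $\epsilon$, the worst-case error is, up to universal constants,

$$\min\Big\{L,\ \ \gamma\,(1-\beta_2)^{-1/4}\sqrt{\frac{LM\eta T}{\epsilon N}}\Big\}.$$

We also determine the effects of shorter training, batch size and weight decay.

In addition, we compare the two losses of that work. On an explicit distribution, the recommended bounded loss has a generalization error at least of the order of the square root of the Kullback–Leibler one.

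## 1. Introduction

Adam [1] and AdamW [2] divide a running average of gradients by the root of a running average of squared gradients. The update therefore depends nonlinearly on a long history, which makes generalization hard to analyze.

Lashkari and Gheibi [3] approach the question through the loss function. With batch size $b$, the leading term of their bound for Adam is

$$L\,\frac{bA}{\sqrt N},\qquad A=\frac{\eta\gamma^2T}{\epsilon L}.$$

They conclude that a loss with small $\gamma$ and $L$ should be preferred. Their proof treats the prediction as a linear map of an input of norm at most one, and their experiments train only the last layer. We study this model.

Let $\tau\approx1/(1-\beta_2)$. We show that the worst-case error is governed by $L\min\{1,\sqrt{MD/N}\}$, where $D$ passes through four regimes:

| Training length | $A\le1$ | $1\le A\le b$ | $b\le A\le b\sqrt\tau$ | $A\ge b\sqrt\tau$ |
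|---|---|---|---|---|
| Order of $D$ | $A^2$ | $A$ | $A^2/b$ | $A\sqrt\tau$ |

There are three contributions. First, we prove the upper bound for every bounded, continuously differentiable, Lipschitz loss. For fixed $M$ and $\beta_2$, it vanishes whenever $A=o(N)$, whereas the bound of [3] needs $A=o(\sqrt N/b)$. Second, we prove a lower bound showing that all four regimes occur. The two bounds match up to universal constants in the last regime, and in every regime if $\beta_1=\beta_2$ or $b=1$. In general their ratio is at most a constant times $((1-\beta_1)/(1-\beta_2))^{1/4}$. Third, we show that the loss recommended in [3] can generalize polynomially worse than the loss it replaces.

## 2. Related Work

Uniform stability gives sharp bounds for SGD on smooth convex losses [5], and the analysis extends to momentum [6]. Akbari et al. [4] used stability to compare loss functions, and [3] follows their approach. The stability bounds of Nguyen et al. [7] for Adam require smoothness and can grow exponentially. We do not use stability.

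Norm-based Rademacher bounds [9, 10] give $LA\sqrt{M/N}$ in our setting. This is the best earlier dimension-free bound we know for general Lipschitz losses. The information-theoretic bound of Fu and Zheng [8] likewise has a term linear in the total step length. Amir, Livni and Srebro [11] go beyond norm-based bounds for gradient descent on convex scalar losses, by showing that the iterates stay near one deterministic trajectory. Without convexity, we instead bound the Gaussian width of the set of possible outputs. That set comes from Sachs et al. [12]. Banerjee, Li and Zhou [13] earlier used Gaussian widths of gradient sets to study generalization.

For lower bounds, storing the training history in the iterate appears in [14, 15, 16]. In particular, Lemma 3 is a linear-model analogue of Livni's reduction from sample-dependent oracles [16]. Reading many bits from a vector output with a Lipschitz loss follows Magen and Shamir [17]. Our new ingredient is a way to write information through Adam's second moment, faster than gradient steps can write it.

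## 3. Preliminaries

An example is $z=(x,y)$, with $x\in\mathbb R^d$, $\|x\|\le1$, and $y$ in an arbitrary label space. The parameter is $\theta\in\mathbb R^{M\times d}$ and the loss is $h(\theta x,y)$. Norms are Euclidean or Frobenius. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Definition 1 (Partition).** The training set consists of $N=kb$ independent examples from one distribution, cut into consecutive batches $B_1,\dots,B_k$ of size $b$. Step $t$ uses $B_{R_t}$. The indices $R_t$ are independent, uniform in $[k]$, and independent of the data.

**Definition 2 (Generalization Error).**
$$E(\theta)=\mathbb E_z\,h(\theta x,y)-\frac1N\sum_{i=1}^N h(\theta x_i,y_i).$$

**Definition 3 (Regular Loss).** A loss is $(\gamma,L)$-regular if every $h(\cdot,y):\mathbb R^M\to[0,L]$ is continuously differentiable and $\gamma$-Lipschitz.

**Definition 4 (Gaussian Width).** The width of a bounded set $K$ is $\mathbb E\sup_{\theta\in K}\langle\Xi,\theta\rangle$, where $\Xi$ is standard Gaussian.

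Width is additive over Minkowski sums and Cartesian products. We use the following standard results [10, 18].

- **Sudakov–Fernique.** An $a$-Lipschitz map multiplies width by at most $a$.
- **Sudakov minoration.** A set of width $W$ has a $\rho$-net of log-cardinality at most $CW^2/\rho^2$.
- **Vector contraction.** For 1-Lipschitz $h_i:\mathbb R^M\to\mathbb R$ and independent uniform signs, $\mathbb E\sup_\theta\sum_i\sigma_ih_i(\theta x_i)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,l}\sigma_{il}(\theta x_i)_l$.
- **Bounded differences.** A function of $n$ independent variables, each affecting it by at most $a$, is sub-Gaussian about its mean with variance proxy $na^2/4$.
- **Paley–Zygmund.** If $X\ge0$, then $\Pr(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$.

## 4. Formulation of the Last-Layer Training Problem

Throughout, $0<\beta_1\le\beta_2<1$. Let $g_t$ be the average gradient on $B_{R_t}$ at $\theta_{t-1}$. With entrywise operations, the bias-corrected moments are

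$$\hat m_t=\sum_{i\le t}p_{t,i}g_i,\qquad \hat v_t=\sum_{i\le t}w_{t,i}g_i^2,\qquad p_{t,i}=\frac{(1-\beta_1)\beta_1^{t-i}}{1-\beta_1^t},\qquad w_{t,i}=\frac{(1-\beta_2)\beta_2^{t-i}}{1-\beta_2^t}.$$

AdamW, with weight decay $\lambda\in[0,1)$ and a constant schedule, is

$$\theta_t=(1-\lambda)\theta_{t-1}-\eta\,\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon}.$$

Adam is the case $\lambda=0$. Put $s=\eta/\epsilon$, $\alpha_t=(1-\lambda)^{T-t}$ and $\psi(v)=1/(1+\sqrt v/\epsilon)$. Then

$$\theta_T=\alpha_0\theta_0-s\sum_{t=1}^T\alpha_tu_t,\qquad u_t=\hat m_t\,\psi(\hat v_t).\tag{1}$$

Let $\Lambda=\mathsf E^2/(2\mathsf G^2)$, with $\mathsf E$ standard exponential and $\mathsf G$ an independent standard normal. The identity $\mathbb Ee^{-a/\mathsf G^2}=e^{-\sqrt{2a}}$ gives

$$\psi(v)=\mathbb E\,e^{-\Lambda v/\epsilon^2}.\tag{2}$$

Define

$$H=\min\{T,1/\lambda\},\qquad \tau=\Big\lfloor\frac1{1-\beta_2}\Big\rfloor,\qquad\kappa=\sqrt{\frac{1-\beta_1}{1-\beta_2}},\qquad A=\frac{\eta\gamma^2H}{\epsilon L},$$

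$$D_\kappa=\min\Big\{A^2,\ \kappa A+\frac{A^2}b,\ A\sqrt\tau\Big\}.$$

Write $D_1$ for the same expression with $\kappa$ replaced by $1$. Let $\mathcal E$ be the supremum of $\mathbb E[E(\theta_T)]$ over all dimensions, distributions, fixed initializations and $(\gamma,L)$-regular losses.

Replacing $h(u,y)$ by $h(Lu/\gamma,y)/L$, and $(\theta,\eta,\epsilon)$ by $(\gamma\theta/L,\eta\gamma/L,\epsilon/\gamma)$, gives an equivalent run with a $(1,1)$-regular loss. This preserves $A$, $\epsilon/\gamma$ and $\mathcal E/L$. Each proof may therefore fix convenient values of $\gamma$ and $L$.

### 4.1 Loss Functions

For a label distribution $y$ and $\hat y=\operatorname{softmax}(u)$, the losses compared in [3] are the Kullback–Leibler (KL) loss and the generalized Jeffries–Matusita (GJM) loss with exponent $1/2$:

$$h_{KL}=\sum_ly_l\log\frac{y_l}{\hat y_l},\qquad h_{GJM}=\sum_l\big(\sqrt{y_l}-\sqrt{\hat y_l}\big)^2.$$

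We have $\partial h_{GJM}/\partial u_l=\hat y_l\sum_m\sqrt{y_m\hat y_m}-\sqrt{y_l\hat y_l}$, so GJM is $(2,2)$-regular. It is convex in $\hat y$ but not in $u$. Definition 3 does not ask for convexity in $u$, because a bounded convex function on $\mathbb R^M$ is constant.

## 5. Gaussian Width and Generalization Error Analysis

All lemmas are proved in the Appendix.

### 5.1 Upper Bound

Divide time into blocks $I_q=\{(q-1)\tau+1,\dots,q\tau\}$. A single update can be very sensitive to past gradients. The first lemma limits the total sensitivity of a block.

**Lemma 1.** For real sequences $g,g'$,

$$\Big(\sum_{t\in I_q}|u_t(g)-u_t(g')|\Big)^2\le C\tau\sum_{q'\le q}e^{-(q-q')/2}\sum_{i\in I_{q'}}(g_i-g_i')^2.$$

**Lemma 2.** Let $h$ be $(1,1)$-regular. Suppose every point of $K$ is within distance $\rho$ of a set of width at most $W$. For fixed examples and independent uniform signs, the variable $F=\sup_{\theta\in K}\frac1N\sum_i\sigma_ih(\theta x_i,y_i)$ satisfies

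$$\mathbb E_\sigma F\le C\,\frac{\rho\sqrt M+(W\sqrt M)^{1/2}}{\sqrt N}.$$

**Theorem 1.** If $H\ge\tau$, then

$$\mathcal E\le CL\min\Big\{1,\sqrt{MD_\kappa/N}\Big\}.$$

Moreover, for every $(\gamma,L)$-regular loss, with probability at least $1-\delta$,

$$E(\theta_T)\le CL\sqrt{(1+MD_\kappa)\log(2/\delta)/N}.$$

**Proof.** Take $\gamma=L=1$, so that $A=sH$, and fix $R$. Draw an independent second sample $(z_i')$. Let $K$ be the set of outputs obtained by choosing $z_i$ or $z'_i$ at each position. This set is unchanged by swapping any $z_i$ with $z_i'$. Jensen's inequality and symmetrization therefore give

$$\mathbb E\,\Psi(E(\theta_T))\le\mathbb E\,\Psi(2F)\tag{3}$$

for every convex nondecreasing $\Psi$, with $F$ as in Lemma 2. We apply that lemma in three ways.

*The term $A^2$.* Since $\|u_t\|\le\|\hat m_t\|\le1$ and $\sum_{t\ge1}\alpha_t\le H$, we may take $\rho=A$ and $W=0$.

*The term $A\sqrt\tau$.* In all these runs, $g_t$ belongs to

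$$\mathcal G_t=\Big\{\frac1b\sum_ia_ix_i^\top:\ \|a_i\|\le1\Big\},$$

where the sum covers the $2b$ examples at the positions of $B_{R_t}$. The width of $\mathcal G_t$ is $b^{-1}\sum_i\mathbb E\|\Xi x_i\|\le2\sqrt M$.

Set $\alpha_t=0$ and $g_t=0$ for $t>T$, and let $\bar\alpha_q=\max_{t\in I_q}\alpha_t$. Since $\alpha_t$ is nondecreasing up to $T$, we have $\tau\sum_q\bar\alpha_q\le H+2\tau\le3H$.

Sum Lemma 1 over the matrix entries. It shows that $\sum_{t\in I_q}\alpha_tu_t$ is a $C\bar\alpha_q\sqrt\tau$-Lipschitz function of the variables $e^{-(q-q')/4}g_i$, for $i\in I_{q'}$ and $q'\le q$. These variables lie in a product set of width at most $C\tau\sqrt M$. By Sudakov–Fernique and (1), we may take $\rho=0$ and $W=CA\sqrt{M\tau}$.

*The term $\kappa A+A^2/b$.* Let $\Sigma=\mathbb Exx^\top$, so that $\operatorname{tr}\Sigma\le1$. For the same $2b$ examples, put

$$\Delta_t=\sup_{\|v\|\le1}\Big(\frac1{2b}\sum_i|\langle v,x_i\rangle|-\mathbb E|\langle v,x\rangle|\Big)\ge0.$$

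Symmetrization, contraction and bounded differences give $\|\Delta_t\|_{L^p}\le C\sqrt{p/b}$ for $p\ge2$.

Let $\omega$ be a standard Gaussian vector. For any matrix $\Theta$ and any $g\in\mathcal G_t$,

$$\langle g,\Theta\rangle\le\frac1b\sum_i\|\Theta x_i\|=\frac{\sqrt{\pi/2}}b\,\mathbb E_\omega\sum_i|\langle\Theta^\top\omega,x_i\rangle|\le3\|\Theta\Sigma^{1/2}\|+3\Delta_t\|\Theta\|.$$

Comparing support functions shows that $g=U\Sigma^{1/2}+e$, with $\|U\|\le3$ and $\|e\|\le3\Delta_t$.

Let $K^\circ$ be the set of values of (1) over all sequences $g_t=U_t\Sigma^{1/2}$ with $\|U_t\|\le3$. By Lemma 1 and Minkowski's inequality, $K$ lies within a distance $\rho$ of $K^\circ$, where $\|\rho\|_{L^p}\le CA\sqrt{p/b}$.

It remains to bound the width of $K^\circ$. Define

$$\varphi(x)=\int_0^x\mathbb E\cos(\sqrt{2\Lambda}\,z/\epsilon)\,dz.$$

This function is 1-Lipschitz and vanishes at zero. By (2), $\mathbb E\varphi'(X)=\psi(v)$ for $X\sim N(0,v)$. Fix $t$, take independent standard normals $\omega_i$, and set

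$$U_\omega=\sum_i\sqrt{w_{t,i}}\,\omega_iU_i,\qquad Y=\sum_i\frac{p_{t,i}}{\sqrt{w_{t,i}}}\,\omega_i.$$

Entrywise, $U_\omega\Sigma^{1/2}$ has variance $\hat v_t$ and covariance $\hat m_t$ with $Y$. Gaussian integration by parts gives

$$u_t=\mathbb E_\omega\big[Y\varphi(U_\omega\Sigma^{1/2})\big].$$

Here $\mathbb E\|U_\omega\|^4\le C$, and $\mathbb EY^2\le\max_i p_{t,i}/w_{t,i}=p_{t,t}/w_{t,t}\le\kappa^2$.

Let $J_n=\sup_{\|U\|\le2^n}|\langle\Xi,\varphi(U\Sigma^{1/2})\rangle|$. Sudakov–Fernique gives $\mathbb EJ_n\le2^{n+1}\sqrt M$. Split the expectation over $\omega$ according to the least $n\ge0$ with $\|U_\omega\|\le2^n$. The Cauchy–Schwarz and Markov inequalities give, for all sequences $(U_i)$ at once,

$$\langle\Xi,u_t\rangle\le C\kappa\sum_{n\ge0}4^{-n}J_n.$$

Thus the possible $u_t$ form a set of width at most $C\kappa\sqrt M$, and we may take $W=C\kappa A\sqrt M$.

Use the best of the three choices in Lemma 2. Taking $\Psi(x)=x$ in (3), together with $E\le1$, proves the first claim. For the second, take $\Psi(x)=x_+^p$. Bounded differences in the signs give

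$$\|E(\theta_T)_+\|_{L^p}\le C\sqrt{p(1+MD_\kappa)/N}.$$

Markov's inequality with $p=2+\log(1/\delta)$ completes the proof. ∎

### 5.2 Lower Bound

Let $\mathcal Z$ be a finite set of examples with features $\|x_z\|\le3$. A *history* is a sequence of fewer than $T$ batches, each regarded as a multiset in $\mathcal Z$. A *script* assigns a vector $a(\mathfrak h,z)\in\mathbb R^M$ of norm at most one to each history $\mathfrak h$ and example $z$. The *scripted run* is (1) with $\theta_0=0$ and

$$g_t=\frac1b\sum_{z\in B_{R_t}}a(\mathfrak h_{t-1},z)\,x_z^\top,$$

where $\mathfrak h_{t-1}$ lists the previous batches.

**Lemma 3 (Realizing a script).** There is a universal $\gamma_0$ with the following property. Fix a distribution on $\mathcal Z$, a script, and 1-Lipschitz functions $h_0(\cdot,z):\mathbb R^M\to[-1,1]$. Then $\mathcal E$, for $(\gamma,L)=(\gamma_0,4)$, is at least the expected generalization error of the scripted run measured with $h_0$.

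**Lemma 4 (Decoding).** There are an integer $M'\in[cM,M]$, sets $P(\sigma)\subseteq[M]$ for $\sigma\in\{0,1\}^{M'}$, and 3-Lipschitz functions $f_1,\dots,f_{M'}:\mathbb R^M\to[0,1]$, with these properties for every $u$ that vanishes outside $P(\sigma)$:

- If $\sigma_l=0$, then $f_l(u)=0$.
- If $\sigma_l=1$ and $u\ge1/\sqrt M$ on $P(\sigma)$, then $f_l(u)=1$.

**Lemma 5 (Response of the denominator).** Let $\omega\in\{-1,0,1\}^r$ have independent symmetric entries, each nonzero with probability $\nu\le1/2$. Let $Q$ be positive semidefinite with $\nu\operatorname{tr}Q\le1$, and let $v\in[0,1]$ and $\epsilon_*^2\in[1/2,1]$. Then $\chi(\omega)=(1+\sqrt{v+\omega^\top Q\omega}/\epsilon_*)^{-1}$ satisfies

$$\mathbb E[\chi\mid\omega_j=0]-\mathbb E[\chi\mid\omega_j\ne0]\ge c\min\{1,Q_{jj}\}.$$

**Theorem 2.** Suppose $N\ge\max\{C,M\}$, $H\ge\max\{8\tau,k\}$ and $\epsilon\le c\gamma/(N\log N)$. Then

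$$\mathcal E\ge cL\min\Big\{1,\sqrt{MD_1/N}\Big\}.$$

The condition $H\ge k$ asks for at least one epoch within the weight-decay horizon.

**Proof.** Take $(\gamma,L)=(\gamma_0,4)$ and write $A=sH$, which changes $A$ by a constant factor. By Lemma 3, it suffices to construct scripts. We choose an integer $r\le2N/M$ and a level $\vartheta\in(0,1]$ below.

**Step 1: The data.** An example has five independent uniform attributes:

- a kind, which is *carrier*, *writer* or *reader*;
- an index $j\in[r]$;
- a bit position $l\in[M']$;
- a sign $y\in\{\pm1\}$;
- a tag from a large finite set.

Its feature vector depends only on its kind and index. Tags let the script recognize repeated visits to an example. Tag collisions have arbitrarily small probability and the loss is bounded, so we ignore them.

Set $h_0(u,z)=-(\vartheta/3)\,y\,f_l(u/\vartheta)$ for readers, and $h_0=0$ otherwise. Every parameter has true risk zero.

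Let $n=\lfloor H/4\rfloor$. Then $n\ge2\tau$, $n\ge H/8$ and $nb\ge N/8$. Also $\alpha_t\ge1/2$ during the last $2n$ steps, which we call the *writing phase*.

Before the writing phase, the script returns zero. Let $Y_{j,l}$ be the sum of the signs of the distinct readers with attributes $(j,l)$ seen during that time. Define

$$P_j=P\big((\mathbf 1[Y_{j,l}>0])_{l\le M'}\big).$$

In the writing phase, the script uses the history only through the time and the sets $P_j$.

Let $\Phi_j$ be the final output $\theta_Tx$ on a reader of index $j$. The signs of readers not counted in $Y$ do not affect $\theta_T$, so

$$\mathbb E[E(\theta_T)]=\frac{\vartheta}{3N}\,\mathbb E\sum_{j,l}Y_{j,l}\,f_l(\Phi_j/\vartheta).\tag{4}$$

**Step 2: A sufficient condition.** Suppose the following holds for every $j$.

> $(*)$ The vector $\Phi_j$ vanishes outside $P_j$ and is at least $\Gamma_j/\sqrt M$ on $P_j$. The variable $\Gamma_j$ depends only on the kinds, the writers' indices and the batch indices of the writing phase. Moreover, $\Pr(\Gamma_j\ge\vartheta)\ge c$.

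By Lemma 4, each summand in (4) is then at least $(Y_{j,l})_+\mathbf 1[\Gamma_j\ge\vartheta]$.

Let $N'$ count the distinct readers seen before the writing phase. Except with probability $e^{-N/18}$, the sample has at least $N/6$ readers. Each batch is visited before the writing phase with probability at least $1/3$, since $T-2n\ge k/2$. For such a sample, $N'\ge N/36$ therefore has probability at least $1/36$. Given the sample, $N'$ and $\Gamma_j$ are independent. Hence

$$\Pr(N'\ge N/36,\ \Gamma_j\ge\vartheta)\ge c.$$

Condition on $R$, the kinds and the writers' indices. Then $Y_{j,l}$ is symmetric, with variance $V=N'/(rM')$ and fourth moment at most $V+3V^2$. If $N'\ge N/36$, then $V\ge c$, and Hölder's inequality gives $\mathbb E(Y_{j,l})_+\ge c\sqrt V$. Thus $(*)$ implies that the right side of (4) is at least

$$c\,\vartheta\sqrt{Mr/N}.\tag{5}$$

We also need a counting estimate. Let $Z$ count the appearances of writers of index $j$ during $m$ specified steps, possibly ignoring one fixed position of the sample. Then

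$$\mathbb EZ\ge\frac{mb}{6r},\qquad\mathbb EZ^2\le C\Big(\frac{mb}r+\frac{m^2b^2}{r^2}\Big).\tag{6}$$

Indeed, each position holds such a writer independently with probability $1/(3r)$, and is visited $\operatorname{Bin}(m,1/k)$ times. The off-diagonal terms of $\mathbb EZ^2$ total at most $(mb/r)^2$. The diagonal terms total at most $(N/r)(m/k+m^2/k^2)$, and $r\le2N$.

**Step 3: Writing through the numerator.** Take $r=\lceil\min\{A,N/M\}\rceil$. Reserve $\lceil\epsilon^{-2}\rceil$ coordinates for each index. Writers and readers of index $j$ have the unit feature vector spread evenly over the coordinates of $j$. Carriers have feature zero.

In the first $n$ steps of the writing phase, the script returns $-\mathbf 1_{P_j}/\sqrt M$ on writers of index $j$. It returns zero in all other cases.

All gradient entries lie in $[-\epsilon,0]$, so $\psi(\hat v_t)\ge1/2$. For each of these $n$ steps $i$, we have $\sum_{t=i}^Tp_{t,i}\ge1-\beta_1^n\ge1/2$. We may therefore take $\Gamma_j=sZ/(8b)$, where $Z$ counts the writers of index $j$ in these steps.

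By (6) and Paley–Zygmund, $\Gamma_j\ge cA/r$ with probability at least $c$. So $(*)$ holds with $\vartheta=c\min\{1,A\}$, and (5) gives

$$\mathcal E\ge c\min\Big\{1,\sqrt{M\min\{A^2,A\}/N}\Big\}.\tag{7}$$

**Step 4: Writing through the denominator.** Let $D'=\min\{A^2/b,A\sqrt\tau,N/M\}$. If $D'<2A$, then (7) already proves the theorem. Otherwise $A\ge2$, $\tau\ge4$ and $A\le N/M$. Put

$$r=\lceil D'\rceil,\qquad\zeta=\frac{b\tau}r,\qquad\bar\zeta=\max\{1,\zeta\},\qquad\nu=\frac{\bar\zeta}{\tau b^2}.$$

Then $\nu\le1/4$ and $1/\nu\le br\le2A^2$. Carriers will push all coordinates upward, and each writer will slow down a sparse random set of coordinates.

Let $d_0=\lfloor1/(2M\epsilon^2)\rfloor$ and $d=2d_0$, so that $\epsilon_*^2:=Md\epsilon^2\in[1/2,1]$. The assumption on $\epsilon$ gives

$$A^2/d_0\le4N^2\epsilon^2\le c_*/\log^2N,\tag{8}$$

where the constant $c_*$ can be made as small as we wish.

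Label the coordinates by $d_0$ independent copies of the vector $\omega$ of Lemma 5, and by their negatives. At coordinate $\omega$, define the features as follows:

| Carrier | Writer of index $j$ | Reader of index $j$ |
|---|---|---|
| $1/\sqrt d$ | $\omega_j/\sqrt{\nu d}$ | $(\nu-\omega_j^2)/\sqrt{\nu d}$ |

At odd steps of the writing phase, the script returns $-\mathbf 1_{[M]}/\sqrt M$ on carriers. At even steps, it returns $\mathbf 1_{P_j}/\sqrt M$ on writers of index $j$. It returns zero in all other cases.

Fix a row of $\theta$, and call $j$ *active* if this row belongs to $P_j$. Let $c_t$ be the fraction of carriers in the batch of step $t$, and $n_{t,j}$ its number of writers of index $j$. In the writing phase, at coordinate $\omega$,

$$\sqrt{Md}\,g_t=\begin{cases}-c_t,&t\text{ odd},\\ \sum_{j\text{ active}}n_{t,j}\,\omega_j/(b\sqrt\nu),&t\text{ even}.\end{cases}$$

Consequently $Md\,\hat v_t=v^c_t+\omega^\top Q_t\omega$, where $v^c_t\in[0,1]$, $Q_t$ is positive semidefinite, and $\nu\operatorname{tr}Q_t\le1$. This expression involves only active indices.

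For $t$ among the last $n$ steps, let $Z_t$ count the writers of index $j$ at even steps in $(t-\tau,t]$. On this interval $w_{t,i}\ge1/(2e\tau)$. So for active $j$,

$$(Q_t)_{jj}\ge\frac{Z_t}{2e\tau b^2\nu}=\frac{Z_t}{2e\bar\zeta}.\tag{9}$$

The writers' part of $\hat m_t$ is odd in $\omega$, while $\hat v_t$ and the reader features are even. That part therefore cancels in $\Phi_j$. Let $\mu_t=\sum_ip_{t,i}c_i\in[0,1]$, summed over odd $i\le t$ in the writing phase. In our row, $\Phi_j$ is the average over the $d_0$ independent labels of

$$\frac s{\sqrt M}\,\frac{\nu-\omega_j^2}{\sqrt\nu}\sum_t\alpha_t\mu_t\,\psi(\hat v_t(\omega)).\tag{10}$$

Let $\bar\Phi_j$ be the expectation of $\Phi_j$ over the coordinate labels, with all attributes and $R$ fixed. In our row it equals

$$\frac{s\sqrt\nu(1-\nu)}{\sqrt M}\sum_t\alpha_t\mu_t\Big(\mathbb E[\psi(\hat v_t)\mid\omega_j=0]-\mathbb E[\psi(\hat v_t)\mid\omega_j\ne0]\Big).$$

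This is zero if $j$ is inactive. If $j$ is active, Lemma 5 and (9) show that it is at least $\Gamma_j/\sqrt M$, where

$$\Gamma_j=cs\sqrt\nu\,X,\qquad X=\sum_{\substack{T-n<t\le T\\t\text{ odd}}}\mu_t\min\{1,Z_t/\bar\zeta\}.$$

**Step 5: The size of the signal.** For each $t$ in this sum, the weights defining $\mu_t$ total at least $(1-\beta_1^n)/2\ge1/4$.

Fix an odd step $i$, its batch, and a position in that batch. Remove the position from the count $Z_t$, and call the result $Z'$. It is independent of whether the position holds a carrier. By (6), $\mathbb EZ'\ge c\zeta$ and $\mathbb EZ'^2\le C\zeta\bar\zeta$. Use $\min\{1,x\}\ge c'x-(c'x)^2$ with a small constant $c'$, and average over the position and the batch. This gives

$$\mathbb E\big[c_i\min\{1,Z_t/\bar\zeta\}\big]\ge c\zeta/\bar\zeta,\qquad\text{hence}\qquad\mathbb EX\ge cn\zeta/\bar\zeta.$$

Also $X\le\tau Z/\bar\zeta$, where $Z$ counts the writers of index $j$ throughout the writing phase. By (6), $\mathbb EX^2\le C(n\zeta/\bar\zeta)^2$. Paley–Zygmund now shows that, with probability at least $c$,

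$$\Gamma_j\ge cA\sqrt\nu\,\frac{\zeta}{\bar\zeta}=c\min\Big\{\frac{A\sqrt\tau}r,\frac A{\sqrt{br}}\Big\}\ge c.$$

Thus $\bar\Phi_j$ satisfies $(*)$ with $\vartheta=c$.

**Step 6: Fixing the features.** The variable (10) has second moment at most $A^2/M$ over $\omega$. Hence $\mathbb E\|\Phi_j-\bar\Phi_j\|^2\le A^2/d_0$, conditionally on the attributes and $R$. The absolute change in (4) caused by replacing $\Phi_j$ with $\bar\Phi_j$ therefore has mean at most

$$\frac A{\sqrt{d_0}}\cdot\frac1N\sum_{j,l}\mathbb E|Y_{j,l}|\le\frac A{\sqrt{d_0}}\sqrt{\frac{Mr}N}.$$

With probability at least $2/3$ over the labels, the change is at most three times this bound.

By (8), $\nu d_0\ge\log(2r)$. Chernoff's bound shows that, with probability at least $1/2$, every index $j$ has $\omega_j\ne0$ on at most a $4\nu$ fraction of the labels. All features then have norm at most three.

Fix labels with both properties. By (5) and (8), $\mathcal E\ge c\sqrt{MD'/N}$. Together with (7), this proves the theorem. ∎

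**Corollary 1.** Under the assumptions of Theorem 2, the two bounds differ by a factor of at most $C\sqrt\kappa$. They agree up to universal constants if $\beta_1=\beta_2$, if $b=1$, or if $A\ge\kappa b$. If $A\ge b\sqrt\tau$, then

$$\mathcal E\asymp\min\Big\{L,\ \ \gamma\,(1-\beta_2)^{-1/4}\sqrt{\frac{LM\eta\min\{T,1/\lambda\}}{\epsilon N}}\Big\}.$$

**Proof.** We always have $D_\kappa\le\kappa D_1$. In the three listed cases, $D_\kappa\le2D_1$. In the last case, $D_\kappa=D_1=A\sqrt\tau$. ∎

At the default values $(\beta_1,\beta_2)=(0.9,0.999)$, the factor $\sqrt\kappa$ is below $3.2$. The bounds of [3] grow with the batch size and, for AdamW, contain a term increasing in the weight decay. Our bounds are nonincreasing in both.

## 6. Evaluation on the KL and GJM Losses

The loss in Theorem 2 is designed for the proof. We now show that GJM itself exhibits the square-root growth, up to a logarithm, on data where KL does not. As in [3], each error is measured with the loss used for training.

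### 6.1 Dataset and Settings

Take $M=2$, $b=N\ge2$ and $\lambda=0$. Draw $j\in[r]$ and a one-hot label, encoded as $y\in\{\pm1\}$, independently and uniformly. The feature is $(e_j/\sqrt2,\ \delta y)$. Here $e_j$ is a unit vector spread evenly over $d_0$ coordinates reserved for $j$.

The initialization is zero except for its last column, which is $(-a/\delta,0)^\top$, with $a$ a large universal constant. Every example thus starts with margin $-a$.

### 6.2 Results

**Lemma 6 (Barrier).** For each $c_1\in(0,1)$ there is $c_2>0$ with the following property. Let

$$z_t=z_{t-1}+\mu\sum_{i\le t}p_{t,i}F(z_{i-1}),\qquad \mu>0.\tag{11}$$

Suppose $F\ge c_1B>0$ on $[v,v+w]$, that $\mu B\le c_2(1-\beta_1)w$, and that $|F(z_i)|\le B$ for all $i<t$. If an earlier iterate is at least $v+w$, then $z_t\ge v$.

**Theorem 3.** Let $A_0=\eta T/\epsilon$. Suppose $C\log N\le A_0\le N$ and $T\ge C\log N/(1-\beta_1)$. For suitable $r,d_0,\delta$, Adam satisfies

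$$\mathbb E[E_{GJM}]\ge c\sqrt{\frac{A_0}{N\log N}},\qquad\big|\mathbb E[E_{KL}]\big|\le C\,\frac{A_0}{N\log N}.$$

**Proof.** Take $r=\lfloor A_0/(C_1\log N)\rfloor$. We choose $a$ first, then a large $C_1$, and then the constant in the assumptions.

Let $n_j$ be the number of examples of index $j$, and $\xi_j$ their average label (zero if $n_j=0$). Let $\ell$ be the loss as a function of the margin, and put

$$\ell_\pm(z)=\tfrac12\big(\ell(-z-a)\pm\ell(z-a)\big).$$

As $d_0\to\infty$ and $\delta\to0$, all gradient entries tend to zero. Hence $\psi\to1$, and the contribution of the last column to the margin stays at $-a$. In the limit, the margin at index $j$ is $yz-a$, where $z$ follows (11) with

$$z_0=0,\qquad\mu=sn_j/N,\qquad F=\xi_j\ell_-'-\ell_+'.$$

There are finitely many steps and samples, so it suffices to prove the inequalities in this limit. Write $z^{(j)}$ for the final value. For any constant $\ell_0$,

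$$E=\frac1N\sum_j\Big[n_j\xi_j\,\ell_-(z^{(j)})+\Big(\frac Nr-n_j\Big)\big(\ell_+(z^{(j)})-\ell_0\big)\Big].\tag{12}$$

Call $j$ *balanced* if $N/(2r)\le n_j\le2N/r$. For such $j$,

$$\frac{C_1\log N}{2T}\le\mu\le\frac{4C_1\log N}T.\tag{13}$$

The assumption on $T$ makes $\mu/(1-\beta_1)$ as small a constant as needed.

*The GJM loss.* Here $\ell=2-2f$, with $f(x)=(1+e^{-x})^{-1/2}$. Given a small constant $\delta_0$, choose $a$ so large that $\ell_-\ge1/2$ and $|\ell_+-1|\le\delta_0$ on $[2a,\infty)$. Take a balanced index with $\xi=\xi_j>0$. Then

$$F(z)=(1+\xi)f'(z-a)-(1-\xi)f'(-z-a).$$

We claim that $f'(z-a)-f'(-z-a)\ge cz$ on $[0,2a+1]$. For $z\le a-1$, this follows from $f''>0$ on $(-\infty,-\log2)$. For the remaining $z$,

$$\frac{f'(z-a)}{f'(-z-a)}\ge c'e^{(3a-z)/2}\ge2,$$

where $c'$ does not depend on $a$ and $a$ is large. Thus $F(z)\ge c(z+\xi)$ on $[0,2a+1]$.

Put $\tau_1=\lceil1/(1-\beta_1)\rceil$. The latest $\tau_1$ terms in (11) carry at least half the weight. Until the iterates pass $2a+1$, they increase and satisfy

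$$z_t-z_{t-1}\ge c\mu\big(\xi+z_{(t-\tau_1)_+}\big).$$

So $\xi+z_t$ doubles every $C(\tau_1+1/\mu)$ steps. Since $\xi\ge1/N$, (13) shows that the iterates pass $2a+1$ by time $T$. Lemma 6 then gives $z^{(j)}\ge2a$. The case $\xi<0$ is symmetric.

An index is unbalanced or has $\xi_j=0$ with probability $p\le C\sqrt{r/N}$, which is small for large $C_1$. Both $n_j\xi_j$ and $n_j-N/r$ have second moment at most $N/r$. As in Step 2, $\mathbb E|n_j\xi_j|\ge c\sqrt{N/r}$, with $c$ independent of $a$. Use $\ell_0=1$ in (12), and Cauchy–Schwarz on the exceptional event:

$$\mathbb E[E_{GJM}]\ge\frac rN\sqrt{\frac Nr}\,\big(c-\delta_0-C\sqrt p\big)\ge c\sqrt{r/N}.$$

*The KL loss.* Here $\ell(x)=\log(1+e^{-x})$. We have $|F(0)|\le|\xi_j|$, and $-1\le F'\le-c_3$ on $[-1,1]$ for a constant $c_3>0$. Put $C_3=4/c_3$, and take a balanced index with $|\xi_j|\le1/C_3$.

For $|z|\le C_3|\xi_j|$ we have $|F|\le(C_3+1)|\xi_j|$. When also $|z|\ge C_3|\xi_j|/2$, the value $F(z)$ points toward zero and has magnitude at least $|\xi_j|$. Apply Lemma 6, or its mirror image, at the first exit time. It gives $|z^{(j)}|\le C_3|\xi_j|$. If $\xi_j=0$, the iterates stay at zero.

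Since $\ell_-$ is odd and $\ell_+$ is even and smooth, this index contributes at most $Cn_j\xi_j^2/N$ in absolute value to (12), with $\ell_0=\ell_+(0)$. Moreover, $\mathbb E[n_j\xi_j^2]\le1$.

The remaining case has probability at most $Ce^{-cN/r}\le CN^{-3}$ for each index. We always have $|z^{(j)}|\le sT\le N$, so this case contributes $O(r/N^2)$ in total. Hence $|\mathbb E[E_{KL}]|\le Cr/N$. ∎

For example, $A_0=\sqrt N$ gives an error of order at least $N^{-1/4}$ for GJM and at most $N^{-1/2}$ for KL, up to logarithms. The corollaries of [3] order two upper bounds in favor of GJM. The errors themselves can be ordered the other way.

## 7. Conclusion

For a last layer trained by Adam or AdamW, we determined how much the Lipschitz constant and the maximum value of the loss can say about generalization. In long runs, until it saturates at $L$, the worst-case error is linear in $\gamma$. It grows as the square root of $L$ and of the training horizon, and as the fourth root of the second-moment memory. These quantities do not decide which of two given losses generalizes better.

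The results have three limits. A factor of at most $\sqrt\kappa$ remains between the bounds in part of the range $1<A<\kappa b$. Theorem 2 uses losses that are nonconvex in the outputs and have no uniform curvature bound, so narrower classes may admit better rates. Theorem 3 is a worst-case example with an unfavorable initialization, and it does not contradict the experiments of [3].

## References

1. D. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
2. I. Loshchilov and F. Hutter. Decoupled weight decay regularization. ICLR, 2019.
3. M. Lashkari and A. Gheibi. Lipschitzness effect of a loss function on generalization performance of deep neural networks trained by Adam and AdamW optimizers. arXiv:2303.16464.
4. A. Akbari, M. Awais, M. Bashar and J. Kittler. How does loss function affect generalization performance of deep learning? Application to human age estimation. ICML, 2021.
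5. M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
6. Y. Lei, Z. Wang and X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517.
7. H. Nguyen, H. Pham, S. Reddi and B. Póczos. On the algorithmic stability and generalization of adaptive optimization methods. arXiv:2211.03970.
8. J. Fu and N. Zheng. Generalization error bounds for iterative learning algorithms with bounded updates. arXiv:2309.05077.
9. P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. JMLR, 2002.
10. A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
11. I. Amir, R. Livni and N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328.
12. S. Sachs, T. van Erven, L. Hodgkinson, R. Khanna and U. Şimşekli. Generalization guarantees via algorithm-dependent Rademacher complexity. arXiv:2307.02501.
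13. A. Banerjee, Q. Li and Y. Zhou. Loss gradient Gaussian width based generalization and optimization guarantees. arXiv:2406.07712.
14. E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
15. M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058.
16. R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
17. R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

## Appendix: Proofs of Lemmas

### A.1 Proof of Lemma 1

By homogeneity, take $\epsilon=1$. Put $n_t=\sum_{j<t}\beta_2^j$, so that $w_{t,i}=\beta_2^{t-i}/n_t$. The definition of $\tau$ gives

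$$\beta_2^j\ge1/e\ \ (j<\tau),\qquad\beta_2^\tau\le e^{-1/2},\qquad\min\{t,\tau\}/e\le n_t\le\min\{t,2\tau\}.$$

Since $(1-\beta_1)/(1-\beta_1^t)\le1-\beta_1+1/t$, we have $p_{t,t-j}\le(1-\beta_1)\beta_1^j+w_{t,t-j}$. For $j\ge\tau$, the function $(1-\beta)\beta^j$ increases on $[0,\beta_2]$, so the first term is also at most $w_{t,t-j}$. Therefore, with $g_i=0$ for $i\le0$,

$$|\hat m_t|\le2\sqrt{\hat v_t}+\sum_{j<\tau}(1-\beta_1)\beta_1^j|g_{t-j}|.\tag{A.1}$$

Let $J$ be a whole block or an initial segment of $I_1$, and put $m=|J|$. Let $J'$ be $J$ together with the preceding block, if there is one. Let $S_i$ be the sum of the squared gradients from the start of the block containing $i$ through $i$. For $t\in J$ and $j<\min\{t,\tau\}$, we have $\hat v_t\ge S_{t-j}/(2e^2m)$. So (A.1) gives

$$\sum_{t\in J}\frac{|\hat m_t|}{1+\hat v_t}\le m+\sum_{i\in J'}\frac{|g_i|}{1+S_i/(2e^2m)}\le Cm.$$

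The last step uses Cauchy–Schwarz and, within each block, the integral comparison $\sum_ig_i^2(1+S_i/a)^{-2}\le a$. Comparisons of this kind are familiar from AdaGrad [19].

Summing over dyadic intervals when $q=1$, and using the estimate directly when $q\ge2$, we obtain

$$\sum_{t\in I_q}\frac{|\hat m_t|}{(1+\hat v_t)\sqrt{n_t}}\le C\sqrt\tau\tag{A.2}$$

for every gradient sequence.

Put $\delta=g-g'$, and let $\|\delta\|_q^2$ be the double sum in the lemma. For $t\in I_q$, we have $\sqrt{\hat v_t(\delta)}\le C\|\delta\|_q/\sqrt{n_t}$. Applying (A.1) to $\delta$ then gives $\sum_{t\in I_q}|\hat m_t(\delta)|\le C\sqrt\tau\|\delta\|_q$.

The map $g\mapsto\sqrt{\hat v_t(g)}$ is a seminorm. Along the segment from $g'$ to $g$, the function $u_t$ is therefore absolutely continuous, with derivative bounded almost everywhere by

$$|\hat m_t(\delta)|+\frac{|\hat m_t|}{1+\hat v_t}\sqrt{\hat v_t(\delta)}.$$

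By (A.2), the sum over $I_q$ is at most $C\sqrt\tau\|\delta\|_q$. Integrate along the segment. ∎

### A.2 Proof of Lemma 2

For $\rho'>0$, Sudakov minoration covers $K$ by at most $\exp(CW^2/\rho'^2)$ balls of radius $\rho+\rho'$. By vector contraction, the supremum over one ball has mean at most $\sqrt2(\rho+\rho')\sqrt{M/N}$. Since $h\in[0,1]$, bounded differences make it sub-Gaussian with variance proxy $1/N$. Taking the maximum over the balls gives

$$\mathbb E_\sigma F\le C\,\frac{(\rho+\rho')\sqrt M+W/\rho'}{\sqrt N}.$$

Optimize over $\rho'$. ∎

### A.3 Proof of Lemma 3

Append a coordinate to the features: $\tilde x_z=(x_z,\delta)$. Since the update is entrywise, the original columns of the scripted run do not change. After a history $\mathfrak h$ of length $t$, the output on $z$ is

$$\theta(\mathfrak h)x_z-s\delta^2J(\mathfrak h)+O(\delta^3),\qquad J(\mathfrak h)=\sum_{i\le t}\Big(\sum_{t'=i}^t(1-\lambda)^{t-t'}p_{t',i}\Big)\frac1b\sum_{z'\in B_{R_i}}a(\mathfrak h_{i-1},z').$$

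The vector $J(\mathfrak h)$ is linear in the script. Its nonzero coefficients identify all proper prefixes of $\mathfrak h$, and the coefficients at the longest prefix identify the last batch. Distinct histories thus give distinct linear maps.

There are finitely many histories, so an arbitrarily small perturbation of the script makes $J$ injective. For all sufficiently small $\delta>0$ and each $z$, the outputs $u_{\mathfrak h,z}$ are then distinct as $\mathfrak h$ varies.

Mollify $h_0$. Fix a smooth cutoff $\phi$ that is supported in the unit ball, equals one near zero, and has $|\phi|+\|\nabla\phi\|\le C$. Define

$$h(u,z)=2+h_0(u,z)+\sum_{\mathfrak h}\phi\Big(\frac{u-u_{\mathfrak h,z}}\rho\Big)\big\langle a(\mathfrak h,z)-\nabla h_0(u_{\mathfrak h,z},z),\ u-u_{\mathfrak h,z}\big\rangle.$$

For small $\rho$, the supports are disjoint. Then $h$ is $C$-Lipschitz, takes values in $[0,4]$, is uniformly close to $2+h_0$, and has gradient $a(\mathfrak h,z)$ at $u_{\mathfrak h,z}$. By induction, AdamW on $h$ follows the perturbed script.

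Use $z$ as the label, $\tilde x_z/4$ as the feature, and $h(4u,z)$ as the loss. This is the same function of $\theta$, and the features now have norm at most one. The scripted run is continuous in the script, so letting all perturbations vanish proves the lemma. ∎

### A.4 Proof of Lemma 4

We choose $P(0)=\varnothing$ and arrange that $|P(\sigma')\setminus P(\sigma)|\ge M/8$ whenever $\sigma'\notin\{0,\sigma\}$.

If $M<50$, take $M'=1$ and $P(1)=[M]$. Otherwise take $M'=\lfloor M/50\rfloor$ and independent uniform subsets for $\sigma\ne0$. By Hoeffding's inequality, the requirement fails with probability at most $4^{M'}e^{-M/32}<1$.

Let $K_\sigma$ consist of the vectors that vanish outside $P(\sigma)$ and are at least $1/\sqrt M$ on it. Set

$$f_l(u)=\Big(1-3\operatorname{dist}\Big(u,\bigcup_{\sigma':\,\sigma'_l=1}K_{\sigma'}\Big)\Big)_+.$$

In the first case of the lemma, the distance is at least $1/\sqrt8>1/3$. In the second case, it is zero. ∎

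### A.5 Proof of Lemma 5

For $\xi>0$ and $G\sim N(0,2\xi Q)$, we have $e^{-\xi\omega^\top Q\omega}=\mathbb E_G\cos\langle G,\omega\rangle$. The difference between the two conditional expectations of this function is therefore

$$\mathbb E\Big[(1-\cos G_j)\prod_{i\ne j}\big(1-\nu(1-\cos G_i)\big)\Big].\tag{A.3}$$

The factors in the product lie in $[0,1]$. So (A.3) is nonnegative, and the product is at least $1-\frac\nu2\sum_iG_i^2$. With $x=\xi Q_{jj}$,

$$\mathbb E[(1-\cos G_j)G_i^2]=(1-e^{-x})\,\mathbb EG_i^2+e^{-x}(\mathbb EG_iG_j)^2\le3(1-e^{-x})\,\mathbb EG_i^2.$$

Hence (A.3) is at least $(1-e^{-\xi Q_{jj}})(1-3\xi)$.

By (2), $\chi$ is the average of $e^{-\xi v}e^{-\xi\omega^\top Q\omega}$ over $\xi=\Lambda/\epsilon_*^2$. The event $\Lambda\in[1/24,1/12]$ has positive constant probability and implies $\xi\in[1/24,1/6]$. Keeping only this event proves the lemma. ∎

### A.6 Proof of Lemma 6

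Suppose the conclusion fails. We may take $t$ to be the first time the iterates fall below $v$ after reaching $v+w$. Let $t_0<t$ be the last time with $z_{t_0}\ge v+w$.

Each step has length at most $\mu B$, so $t-t_0\ge1/(c_2(1-\beta_1))$. All iterates strictly between $t_0$ and $t$ lie in $[v,v+w]$. The latest $t-t_0-1$ values of $F$ in (11) are therefore at least $c_1B$. The other values are at least $-B$, and their total weight is at most

$$\beta_1^{t-t_0-1}\le e^{1-1/c_2}.$$

For small $c_2$, this gives $z_t>z_{t-1}\ge v$, a contradiction. ∎
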